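# Polynomial Pivot Bounds for a Separable Allocation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Washburn's SIMPLX method allocates $m$ resources to $n$ activities in finitely many pivots. Suppose that the objective is a sum of continuously differentiable, strictly convex, decreasing functions of the individual potentials, and let $N=m+n$. We show that an optimal basis can be reached from every positive basis in $O(N^7)$ pivots, whatever the data. The entering rule that achieves this bound is given the optimal potentials. A second rule needs no such information and reduces an initial optimality gap $\Gamma$ to $\varepsilon$ in $O(N^9\log N\,\log(2+\Gamma/\varepsilon))$ pivots. Neither rule alters the pivot itself.

**Key Words.** Nonlinear allocation problems, generalized networks, pivot rules, polynomial bounds.

## 1. Introduction

The subject of this paper is the program

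$$\text{(NLP)}\qquad \min\ f(y)=\sum_{j=1}^n h_j(y_j),\tag{1}$$

$$\text{s.t.}\quad \sum_{i=1}^m E(i,j)x_{ij}=y_j,\qquad \sum_{j=1}^n x_{ij}=b_i,\qquad x_{ij}\ge 0.\tag{2}$$

The matrix $E$ is nonnegative and has a positive entry in every row. Rows without resources can be discarded, so we take $b_i>0$. Throughout, each $h_j$ is continuously differentiable, strictly convex, and decreasing on $[0,\infty)$. The $x_{ij}$ are the allocations and the $y_j$ are the potentials. We write $N=m+n$, and $f^*$ and $y^*$ for the optimal value and the unique optimal potentials. Search and weapon assignment problems lead to the exponential case $h_j(y_j)=V_j\exp(-y_j)$.

Washburn (Ref. 1) solves (NLP) by a method called SIMPLX, which pivots from one forest of positive allocations to a better one. His main theorem implies that the number of pivots is bounded by the number of positive bases. That number is at least $n^m$ when $E>0$. Our purpose is to replace it by a polynomial. We prove two results, both valid for any starting basis.

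(i) If $y^*$ is supplied to the entering rule, then $O(N^7)$ pivots reach an exact optimum (Theorem 4.1). The shortest pivot sequence therefore has strongly polynomial length.

(ii) Without that information, $O(N^9\log N\,\log(2+\Gamma/\varepsilon))$ pivots reduce the gap from $\Gamma$ to $\varepsilon$ (Theorem 5.1). No condition number of $E$ or $f$ enters this bound.

The finiteness theorem of Ref. 1 also covers nonseparable objectives. Our bounds cover only the separable case, which is the one that Ref. 1 reduces to equations in one unknown and implements.

Einbu (Ref. 2) gives an earlier finite method for the separable case. As a convex generalized flow problem, (NLP) can be solved approximately in polynomial time by scaling (Ref. 3) or by interior-point methods (Ref. 4). Végh (Ref. 5) solves a class of separable convex flow problems without gains in strongly polynomial time, given suitable oracles. None of these algorithms follows a sequence of pivots. For linear objectives, Orlin (Ref. 6) gives a polynomial primal simplex rule on networks without gains, and Ref. 7 gives a polynomial dual simplex method for generalized circulations. For nonlinear objectives, Ref. 8 obtains pseudopolynomial bounds for a network simplex method for unbalanced transport. Wolfe's minimum-norm-point method, which resembles SIMPLX, is exponential under its classical rules (Ref. 9). Using a known target to construct a short path is customary in work on diameters (Refs. 10–11). We know of no earlier polynomial bound for SIMPLX, even on its shortest pivot sequence.

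The nonlinear pivot causes a particular difficulty. It moves flow throughout one or two components and may drop many edges, including edges that were entered earlier and are still needed. Section 3 shows how to repair such losses within a forest. Sections 4 and 5 then choose the edge sets on which to work.

## 2. Positive Bases and Prices

The nodes are the rows and columns of $E$, and the edges are the pairs $(i,j)$ with $E(i,j)>0$. A positive vector $q$ is a *multiplier vector* for a set of edges if $q_i=E(i,j)q_j$ on each of them. Every forest has one, unique up to a factor on each component.

A forest $G$ is a *positive basis* if it is the support of a feasible $x$ for which the *prices* $p_j=-h_j'(y_j)$ extend to a multiplier vector $p$ for $G$. The allocations and prices are then determined by $G$. The price $p_j$ is positive and is a strictly decreasing function of $y_j$.

An edge is *violated* if $p_i<E(i,j)p_j$. Let $T\supseteq G$ be a set of edges. By the Karush–Kuhn–Tucker (KKT) conditions, $x$ minimizes $f$ among the allocations supported in $T$ if and only if no edge of $T$ is violated. We then say that $G$ is *optimal on* $T$.

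We use the following facts from Ref. 1 (Theorems 2.1 and 3.1, and the Appendix). (NLP) has an optimal solution supported on a forest. A pivot on a violated edge $(I,J)$ is well defined. It produces a positive basis that is contained in $G+(I,J)$, contains $(I,J)$, and has a smaller objective value. The pivot raises $x_{IJ}=\Delta$ from zero, keeps the prices a multiplier vector for the remaining edges of $G$, and drops each edge whose allocation reaches zero. The potentials vary continuously with $\Delta$. The pivot ends when $(I,J)$ ceases to be violated or $\Delta=b_I$.

Given a positive vector $q$, we call $p_v/q_v$ the *level* of node $v$.

**Lemma 2.1.** Suppose that a violated edge $(I,J)$ joins different components of $G$, and measure levels by a multiplier vector $q$ for $G+(I,J)$. Let $a<c$ be the levels of the components of $I$ and $J$. There is a $\theta\in(a,c)$ such that, after the pivot:

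(A) $I$ and $J$ have level $\theta$;

(B) the nodes of the old component of $I$ have levels in $[a,\theta]$;

(C) the nodes of the old component of $J$ have levels in $[\theta,c]$;

(D) all other levels are unchanged.

**Proof.** During the pivot, all columns of a current component $C$ have the same level, and

$$\sum_{j\in C}q_jy_j=\sum_{i\in C}q_ib_i+s\Delta.\tag{3}$$

Here $s=-q_I$ if $I\in C$, $s=q_I$ if $J\in C$, and $s=0$ otherwise. The level of the component of $I$ therefore rises strictly, and that of the component of $J$ falls strictly. A piece that splits off keeps the level it had when it left. Until the pivot ends, $I$ is below $J$, because the edge is violated. Take $\theta$ to be the final level of $J$. □

## 3. Pivoting Procedure for Forests

Let $T$ be a forest containing the current basis, and measure levels by a multiplier vector $q$ for $T$. An edge of $T$ is violated exactly when its row is lower than its column. Choose a root in each tree. Call an edge an *up edge* if its column is the parent of its row, and a *down edge* otherwise.

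**FOREST Algorithm.**

Step 1. While some up edge is violated, pivot on a violated up edge whose row is lowest.

Step 2. If no edge of $T$ is violated, stop. Otherwise, pivot on a violated edge of $T$ whose column is highest, and return to Step 1.

Step 1 resembles the minimum-violator rule of isotonic regression (Ref. 12).

**Lemma 3.1.** FOREST reaches a basis that is optimal on $T$ in at most $N^2$ pivots.

**Proof.** We first show that an edge entered in Step 1 stays in the basis until that execution of Step 1 ends. Consider a pivot on $e=(I,J)$, where $I$ has level $a$. Every node whose level changes has level at least $a$ both before and after the pivot. An up edge that is violated afterward, and whose row is below $a$, would thus have been violated before. There is no such edge, so the row levels selected in Step 1 are nondecreasing. By Lemma 2.1, for the rest of Step 1, nodes of level at least $a$ remain at least at $a$, and nodes above $a$ remain above $a$.

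Let $C$ be the component of $I$ just before the pivot, and let $\bar y$ be the potentials at that time. The only up edge from a row of $C$ to a column outside $C$ is $e$. The down edges from rows of $C$ to outside columns are nonbasic, and Step 1 does not enter them. Hence, for the rest of Step 1,

$$q_Ix_e\ge\sum_{j\in C}q_j(\bar y_j-y_j).$$

Every term on the right is nonnegative. At least one is positive just after the pivot, and it remains positive. Thus $e$ stays basic.

We next show that an edge $e=(I,J)$ entered in Step 2 never leaves. Let $c$ be the level of $J$ before the pivot. No violated edge of $T$ has its column above $c$. By Lemma 2.1 and induction, this remains true. Moreover, nodes above $c$ never change level, nodes at most at $c$ remain at most at $c$, and nodes below $c$ remain below $c$.

Just before the pivot, let $U$ be the component containing $J$ of the subforest of $T$ induced by the nodes of level at least $c$. Let $\bar y$ be the potentials at that time. No basic edge crosses the boundary of $U$, so $\sum_{j\in U}q_j\bar y_j=\sum_{i\in U}q_ib_i$. An edge of $T$ with its column in $U$ and its row outside is violated, and so is a down edge. Only one node of the subtree $U$ can have its parent outside $U$, so $e$ is the only such edge. At all later times, $y_j\ge\bar y_j$ on $U$, strictly for $j=J$. The additional supply must arrive through $e$, so $e$ stays basic.

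With $u$ up edges and $d$ down edges, there are at most $d+(d+1)u\le N^2$ pivots. □

A *pseudoforest* is a graph with at most one cycle in each component.

**Lemma 3.2.** If a pseudoforest $T$ contains the current basis, then $O(N^3)$ pivots on edges of $T$ reach a basis that is optimal on $T$.

**Proof.** By separability, the components of $T$ can be treated one at a time. In a component with a cycle, choose a nonbasic edge $e$ of the cycle and apply FOREST to the component less $e$. If $e$ is then violated, pivot on it and repeat. The objective decreases strictly, so no edge serves twice as $e$. A component with $k$ nodes requires at most $k(k^2+1)$ pivots. □

## 4. Pivoting Procedure with Known Prices

Define the optimal prices by

$$\pi_j=-h_j'(y_j^*),\qquad \pi_i=\max_j E(i,j)\pi_j.$$

An edge is *tight* if $\pi_i=E(i,j)\pi_j$. By the KKT conditions, optimal allocations use only tight edges. In this section and in the Appendix, the level of $v$ is $p_v/\pi_v$.

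The algorithm keeps the basis inside a set $R\cup A$. The set $R$ is what remains of the starting basis, and $A$ consists of tight edges.

**Definition 4.1.** A *cluster* is a component of the forest $R$, isolated nodes included. Let $q$ be a multiplier vector for $R$. The *summit* of a cluster is the set of its nodes that maximize $q_v/\pi_v$. The directed multigraph $D(R)$ has one vertex for each summit and one further vertex $r$, which represents all rows that lie in no summit. It has an arc for each tight edge $(i,j)$ such that $j$ lies in a summit that does not contain $i$. The arc runs from the vertex representing $i$ to the summit of $j$.

The edges in $A$ are arcs of $D(R)$, and a subset $B\subseteq A$ is designated as old. Some summits are *marked*. The *label* of a vertex is the least number of arcs on a path to it from $r$ or from an unmarked summit. Such a path may use all arcs of $D(R)$ and the reverses of the arcs of $A$. The label is infinite if there is no path. Components of $B$ are taken in the undirected sense, on all vertices of $D(R)$.

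**GUIDED Algorithm.**

Step 1. Let $R$ be the starting basis, and let $A$ be empty.

Step 2. Form $D(R)$, remove all marks, and let $B=A$. All labels are now zero.

Step 3. Use Lemma 3.2 to reach a basis that is optimal on $R\cup A$.

Step 4. If some edge of $R$ is nonbasic, delete it from $R$ and return to Step 2. Otherwise, if $p_j\le\pi_j$ for all columns, stop.

Step 5. Let $U$ be the set of summits whose nodes have the highest level. Mark them. Delete from $A$ and $B$ every arc of $B$ that leaves $U$.

Step 6. Recompute the labels. If any label has changed, let $B=A$.

Step 7. Consider each component of $B$ whose least label $k$ is finite and positive, and which is entered by no arc of $A\setminus B$. Add to $A$ an arc from a vertex of label $k-1$ to a vertex of label $k$ in that component. Return to Step 3.

**Theorem 4.1.** Under the assumptions of Section 1, GUIDED is well defined. Given $y^*$ and any positive basis, it reaches an optimal basis in $O(N^7)$ SIMPLX pivots.

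The proof is in the Appendix. Some observations follow.

(a) The bound does not depend on $E$, $b$, or the functions $h_j$. The data may be arbitrary reals, and no nondegeneracy assumption is made.

(b) Each pass of a pivot in Ref. 1, except possibly the last, drops an edge. The whole sequence therefore has $O(N^8)$ passes. Once $\pi$ is known, the selection of entering edges takes a number of arithmetic operations polynomial in $N$.

(c) The theorem bounds the distance to the optimum in pivots. It is not a way of finding $y^*$, which it takes as input.

(d) Summits play a part similar to that of the eligible nodes in Orlin's premultiplier method (Ref. 6). Distance labels that treat forest edges as two-way arcs are due to Goldfarb and Hao (Ref. 13).

## 5. Pivoting Procedure with Unknown Prices

The *residual graph* of a positive basis $G$ has a forward arc $i\to j$ of gain $E(i,j)$ for every edge. It also has a backward arc $j\to i$ of gain $1/E(i,j)$ for every edge of $G$. Call $G$ *efficient* if no directed cycle has a product of gains exceeding 1. Equivalently, there is a positive vector $\omega$ with

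$$\omega_i\ge E(i,j)\omega_j\quad\text{on all edges, with equality on }G.\tag{4}$$

The second rule alternates between making the basis efficient and realizing part of the saving offered by one path. It adapts the cancel-and-tighten method of Goldberg and Tarjan (Ref. 14) and the fat-path method of Ref. 15. Those methods push flow along a chosen cycle or path. Here the same progress has to be obtained from pivots.

**Lemma 5.1.** From any positive basis, an efficient one can be reached in $O(N^8\log N)$ pivots.

**Proof.** For a positive vector $\omega$, give an arc $u\to v$ of gain $\gamma$ the weight $\log(\gamma\omega_v/\omega_u)$. The weight of a cycle does not depend on $\omega$.

Let $Z$ be a residual cycle all of whose arcs have positive weight. We first show how to *cancel* $Z$ in $O(N^4)$ pivots. This means reaching a basis that consists of edges of $G$ and forward edges of $Z$, and that omits a backward edge of $Z$.

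Start with $R=G$, and let $q$ be a multiplier vector for $G$. In each component of $R$ that meets $Z$, select the node $v$ of $Z$ with least $q_v/\omega_v$, breaking ties by a fixed order. Let $v\to v'$ be the next arc of $Z$. Its edge is not in $R$, since otherwise its positive weight would give $q_{v'}/\omega_{v'}<q_v/\omega_v$. It is therefore a forward edge, which we call the exit of the component. The exits and $R$ form a pseudoforest. Optimize on it by Lemma 3.2.

Some edge of $R$ is now nonbasic. Otherwise, $p$ is proportional to $q$ on each component, and the minimum of $p_v/\omega_v$ over $Z$ is attained at a selected node. Its exit is not violated and has positive weight, so the next node has a smaller ratio, a contradiction. Delete a nonbasic edge from $R$. Stop if it is a backward edge of $Z$, and otherwise repeat. Previous exits remain exits, so the basis stays inside the pseudoforest. There are at most $N$ repetitions.

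We now proceed in sweeps. At the start of sweep $k$, let $\eta_k\ge0$ be the largest mean weight of a residual cycle, and stop if $\eta_k=0$. Choose $\omega$ so that all weights are at most $\eta_k$. To do this, add to each previous $\log\omega_u$ the greatest length of a path starting at $u$, where an arc's length is its previous weight minus $\eta_k$. The empty path is allowed, and initially $\omega=1$.

During the sweep, cancel cycles of positive arcs until there are none. New backward arcs have negative weight, and each cancellation removes a backward arc of positive weight. Thus all weights remain at most $\eta_k$, and there are at most $N$ cancellations. At the end, every cycle has a nonpositive arc, so $\eta_{k+1}\le(1-1/N)\eta_k$.

The next update of $\omega$ changes each weight by at most $N\eta_k$. All updates after sweep $k$ together change it by at most $N^2\eta_k$. Call an edge *dead* at sweep $k$ if its forward weight is below $-N^2\eta_k$. A dead edge is nonbasic, because its reverse would have weight above $\eta_k$. Its forward weight never becomes positive, so it remains nonbasic.

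Take a cycle of mean weight $\eta_k$ at the start of sweep $k$. Unless the process stops first, there is an $l=k+O(N\log N)$ with $N^2\eta_l<\eta_k$. In sweep $l$, some arc of this cycle has weight at least $\eta_k$. That arc cannot be forward, so it is the reverse of an edge that was basic at sweep $k$ and is now dead. There are consequently $O(mnN\log N)$ sweeps, each with $O(N^5)$ pivots. □

Let $Z=(j_0,i_1,j_1,\ldots,i_k,j_k)$ be a simple residual path, and write $s=j_0$ and $w=j_k$. An *augmentation* on $Z$ moves an amount $u_l$ of resource $i_l$ from column $j_{l-1}$ to column $j_l$, where

$$0<u_l\le x_{i_lj_{l-1}},\qquad E(i_l,j_l)u_l=E(i_{l+1},j_l)u_{l+1}.$$

Only $y_s$ and $y_w$ change. The resulting decrease in $f$ is the *saving* of the augmentation.

**Lemma 5.2.** Let $G$ be an efficient positive basis with value $f_0$. If some augmentation has saving $\sigma>0$, then $O(N^3)$ pivots reach a value of at most $f_0-\sigma/4$.

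**Proof.** Let $a_v$ be the amount that the augmentation passes through node $v$ of $Z$. Thus $a_{i_l}=u_l$, $a_{j_l}=E(i_l,j_l)u_l$, and $a_s=E(i_1,s)u_1$. By (4), $\omega_va_v$ is nonincreasing along $Z$.

We maintain a set $R\subseteq G$ containing all backward edges of $Z$, starting with $R=G$. For each component of $R$ that meets $Z$ and does not contain $w$, take as its exit the edge leaving its last node on $Z$. This is a forward edge. The exits and $R$ form a forest $T$, in which $Z$ lies in a single tree and all exits point toward $w$.

Let $q$ be a multiplier vector for $T$, and put $c_v=q_va_v$. On each component of $R$, $q$ is proportional to $\omega$. Also, $c_v$ is the same at both ends of an exit. It follows that

$$c_v\ge c_w,\qquad v\in Z.\tag{5}$$

Optimize on $T$ by Lemma 3.1, and stop if the value is at most $f_0-\sigma/4$.

Otherwise, consider an auxiliary problem for each $t\in[0,1]$. It commits an amount $tu_l$ to every forward edge $(i_l,j_l)$ and allocates the remaining resources optimally on $T$. Its value $\psi(t)$ is convex, and $\psi(0)\le f_0$ is the current value. We maintain the following invariant: after $d$ deletions from $R$,

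$$\min_t\psi(t)\le f_0-(1-1/N)^d\sigma.\tag{6}$$

For $d=0$, this holds with $t=1$. Since $d<N$, the right side is below $f_0-\sigma/3$. The least minimizer $t^*$ is therefore positive.

For $t<1$, let $z$ be the optimal allocation of the remaining resources, $\hat p$ its prices, and $\alpha_v=\hat p_v/q_v$ its levels. The KKT conditions show that

$$g(t)=\sum_l u_l\bigl(\hat p_{i_l}-E(i_l,j_l)\hat p_{j_l}\bigr)$$

is a subgradient of $\psi$ at $t$. Take the first $t$ in the sequence $(1-1/N),(1-1/N)^2,\ldots$ for which $g(t)<0$. Then $(1-1/N)t^*\le t\le t^*$, and convexity gives

$$\psi(t)\le f_0-(1-1/N)^{d+1}\sigma.\tag{7}$$

We claim that some edge of $R$, not a backward edge of $Z$, has zero allocation both in $z$ and in the current basis. Since $c_{i_l}=c_{j_{l-1}}$,

$$g(t)=\alpha_sc_s-\alpha_wc_w+\sum_l(\alpha_{i_l}-\alpha_{j_{l-1}})c_{i_l}.$$

Each difference in the sum is nonnegative, because backward edges lie in $T$. By (5) and $g(t)<0$, the intervals $[\alpha_{j_{l-1}},\alpha_{i_l}]$ have total length less than $\alpha_w-\alpha_s$. Choose $\theta\in(\alpha_s,\alpha_w)$ outside all these intervals and different from every $\alpha_v$. Let $L$ and $H$ be the sets of nodes below and above $\theta$.

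An edge of $T$ between $L$ and $H$ has its row in $H$ and has zero allocation in $z$. It is not a backward edge of $Z$. The path in $T$ from $s\in L$ to $w\in H$ traverses such an edge $e$ from column to row. Hence $e$ is not an exit, and $e\in R$.

It remains to show that $e$ is nonbasic. Let $T'$ be $T$ without the edges between $L$ and $H$. Adding $tu_l$ to $z$ on each backward edge gives a feasible solution of (NLP) supported in $T'$. Its potentials $\tilde y$ are those of the auxiliary solution, except that the potential of $s$ is larger and that of $w$ is smaller. Thus its columns are below $\theta$ in $L$ and above $\theta$ in $H$.

Let $(x',y')$ be optimal on $T'$. Suppose that the set $X$ of nodes of $L$ that are above $\theta$ in this solution is nonempty. Then $X$ contains a column. It contains every row adjacent in $T'$ to one of its columns, and in $x'$ its rows supply only its columns. Therefore

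$$\sum_{j\in X}q_jy_j'=\sum_{i\in X}q_ib_i\ge\sum_{j\in X}q_j\tilde y_j.$$

This contradicts $y_j'<\tilde y_j$ on $X$. Similarly, let $X$ be the set of nodes of $H$ that are below $\theta$. It contains every column adjacent in $T'$ to one of its rows, and in $x'$ its columns are supplied only by its rows. The same display holds with the inequality reversed, while $y_j'>\tilde y_j$ on $X$. So this set is also empty.

No edge of $T$ is therefore violated by $x'$. The optimum on a forest is unique, so $x'$ is the current solution. This proves the claim.

Delete $e$ from $R$ and repeat. Previous exits remain exits, so the new forest contains both the current basis and the support of $z$. By (7), the invariant (6) is preserved. There are fewer than $N$ deletions, so the procedure stops after at most $N$ applications of Lemma 3.1. □

Let

$$Y=\max_j\sum_iE(i,j)b_i,\qquad P=\max_j\bigl(-h_j'(0)\bigr).$$

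These are upper bounds on potentials and on column prices.

**PATH Algorithm.** The inputs are a positive basis and a tolerance $\varepsilon>0$.

Step 1. Make the basis efficient by Lemma 5.1.

Step 2. Consider every pair of distinct columns $s,w$ and every amount $\delta\in\{Y,Y/2,Y/4,\ldots\}$ with $\delta\ge\varepsilon/(6NP)$. Among the augmentations from $s$ to $w$ that increase $y_w$ by $\delta$, find one that decreases $y_s$ least, if any exists.

Step 3. If none of these augmentations saves at least $\varepsilon/(6N)$, stop. Otherwise, apply Lemma 5.2 to one with the greatest saving, and return to Step 1.

**Theorem 5.1.** Under the assumptions of Section 1, let PATH start from a positive basis with value $f^*+\Gamma$. It stops at a basis with value at most $f^*+\varepsilon$ after

$$O\bigl(N^9\log N\,\log(2+\Gamma/\varepsilon)\bigr)$$

SIMPLX pivots. The additional work is polynomial in $N$ and $\log(2+PY/\varepsilon)$, counting arithmetic operations, logarithms and exponentials, evaluations of $h_j$ and $h_j'$, and the operations of a SIMPLX pass at unit cost.

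**Proof.** Let $x$ be the solution after Step 1, with gap $\Gamma'$, and let $x^*$ be an optimal solution supported on a forest. Regard $x^*-x$ as a flow in the residual graph of $x$. It uses fewer than $2N$ edges.

A directed cycle of this flow is residual for $x$, and its reverse is residual for $x^*$. Both solutions satisfy a condition of the form (4), so the cycle has gain 1. It can be subtracted without changing any potential. After all cycles are removed, repeatedly subtract a maximal amount along a path from a column that still has a net decrease to one that still has a net increase. Each subtraction exhausts an edge or a column. This produces at most $3N$ augmentations, each feasible by itself.

All the changes that these augmentations make to a given $y_j$ have the same sign. By convexity, their individual savings sum to at least $\Gamma'$. One of them therefore saves at least $\Gamma'/(3N)$. If $\Gamma'>\varepsilon$, it delivers an amount between $\varepsilon/(3NP)$ and $Y$. Scaling it down by a factor of at most 2 gives an amount considered in Step 2, and retains at least half the saving. Step 2 thus finds a saving of at least $\Gamma'/(6N)$.

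It follows that PATH does not stop while $\Gamma'>\varepsilon$. By Lemma 5.2, each such round multiplies the gap by at most $1-1/(24N)$. Once the gap is at most $\varepsilon$, every completed round still saves $\varepsilon/(24N)$. There are $O(N\log(2+\Gamma/\varepsilon))$ rounds in all, and Lemmas 5.1 and 5.2 give the pivot bound.

As for the additional work, Lemma 5.1 requires only maximum mean cycle and longest path computations. For fixed $w$ and $\delta$, Step 2 is a Bellman–Ford computation of the least amount needed at each node. Smaller amounts are never harder to pass through a backward edge, and efficiency ensures that simple paths suffice.

Each auxiliary problem in Lemma 5.2 is an instance of (NLP) on a forest, with reduced resources and shifted functions. It can be solved by Lemma 3.1, starting with each row assigned to a single column. Finally, $\psi(0)-\psi(t^*)\ge\sigma/12$, and the slope of $\psi$ is at least $-nPY$. Hence $t^*\ge\sigma/(12nPY)$, and $O(N\log(2+NPY/\varepsilon))$ values of $t$ are tested per deletion. □

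If $\varepsilon$ is smaller than the least positive gap of a positive basis, then PATH ends at an exact optimum. We have not proved a bound in $N$ alone for PATH.

## 6. Exponential Case

When $h_j(y_j)=V_j\exp(-y_j)$, every pass of a pivot has a closed form (Ref. 1, Section 5). The auxiliary problems of Lemma 5.2 are again exponential, since shifting $y_j$ only rescales $V_j$. Neither rule therefore needs a numerical root finder.

The initial gap is at most $\sum_jV_j$. For $0<\tau\le1/2$, PATH thus comes within $\tau\sum_jV_j$ of the optimum in $O(N^9\log N\,\log(1/\tau))$ pivots. In the search interpretation, this count is independent of the sweep rates, the areas, and the available effort. These are worst-case bounds, and we make no claim that either rule is faster in practice than the implementation of Ref. 1.

## 7. Appendix: Proof of Theorem 4.1

A *phase* begins with each execution of Step 2. Every phase but the last deletes an edge of $R$, so there are at most $N$ phases. If the algorithm stops, then $y\ge y^*$ componentwise, and the basis is optimal. We show that the steps are well defined and that each phase has $O(N^3)$ iterations. Lemma 3.2 then gives the theorem.

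For an edge $(i,j)$ of $R$, we have $q_i/\pi_i\le q_j/\pi_j$, with equality exactly when the edge is tight. Consequently, all edges of $R$ at a summit row are tight and stay within the summit. A tight edge of $R$ at a summit column also stays within the summit. In particular, no edge of $R$ is an arc of $D(R)$.

We first show by induction that:

(a) $A$, viewed without directions, is a forest in $D(R)$;

(b) each component of $B$ is entered by at most one arc of $A\setminus B$, and this arc runs to a vertex of least label in the component from a vertex whose label is one less.

When an edge is deleted from $R$, summit nodes remain summit nodes, and nodes represented by different vertices remain so. The new multigraph arises by splitting vertices and adding arcs, so (a) survives. Property (b) is vacuous whenever $B=A$. It also survives deletions from $B$ that change no label.

In Step 7, let $v$ be a vertex of least label $k$ in the component concerned. The last arc of a shortest path to $v$ starts at a vertex of label $k-1$, which is outside the component. It is not the reverse of an arc of $B$, since that would join two vertices of the component. By (b), it is not the reverse of an arc of $A\setminus B$. It is therefore an arc of $D(R)$, and Step 7 can add it. Its reverse changes no label.

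After the components of $B$ are contracted, each is entered by at most one arc of $A\setminus B$, and that arc comes from a component with a smaller least label. No cycle results, so (a) and (b) are maintained.

Root each tree of $A$, using $r$ for the tree that contains it. Assign each arc to its end farther from the root. Different arcs are assigned to different summits, and hence to different clusters. Each cluster is a tree containing an end of the edge assigned to it. No component of $R\cup A$ therefore has more edges than nodes, so $R\cup A$ is a pseudoforest.

Now consider an execution of Step 5. All edges of $R$ are basic, so $p$ is proportional to $q$ on each cluster. The nodes of a summit have a common level, and the other nodes of its cluster are strictly lower. The highest level exceeds 1. It is attained at a column, because a row is no higher than any column that it supplies.

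Every arc of $A$ is tight and not violated, so its row is at least as high as its column. Equality holds if the arc is basic. Rows represented by $r$ are below the highest level. Hence:

(c) no arc of $A$ enters $U$, and every arc of $A$ leaving $U$ is nonbasic.

The deletions in Step 5 therefore keep the basis inside $R\cup A$, and Step 3 is well defined.

For a summit $S$, define its *need* by

$$\beta(S)=\sum_{j\in S}\pi_jy_j^*-\sum_{i\in S}\pi_ib_i,$$

and extend $\beta$ additively to sets of summits. Throughout a phase, the following holds:

(d) there is a nonnegative flow $z$ on the arcs of $A$ whose net inflow to every marked summit $S$ is at most $\beta(S)$.

At the start of the phase, take $z=0$. Arcs added later receive zero flow. In Step 5, replace $z$ by $\pi_ix_{ij}$ on the arcs within $U$, and by zero on the arcs leaving $U$. By (c), the net inflow to a summit outside $U$ does not increase.

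For $S\in U$, the rows of $S$ supply only columns of $S$ and arcs of $A$ within $U$, always through tight edges. The columns of $S$ may receive additional supply through nontight edges of $R$. Thus

$$\text{net inflow to }S\ \le\ \sum_{j\in S}\pi_jy_j-\sum_{i\in S}\pi_ib_i\ \le\ \beta(S).\tag{8}$$

The last inequality holds because a column above level 1 has $y_j<y_j^*$. It is strict if $S$ contains a column, and so it is strict for at least one $S\in U$. The new $z$ vanishes on the deleted arcs. This proves (d).

We next show that every execution of Step 5 marks a new summit or deletes an arc of $B$. Suppose that it does neither. Then it is not the first execution in its phase, and Step 7 has been carried out with the current labels. By (c), $U$ is a union of components of $B$. All its labels are positive, since its summits are marked.

Let $W$ be the set of vertices with infinite label, and suppose that $U\subseteq W$. All vertices of $W$ are marked summits. No arc of $D(R)$ enters $W$, and no arc of $A$ leaves it. The net inflows of $z$ therefore sum to zero over $W$. By (d) and the strict inequality in (8), $\beta(W)>0$.

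On the other hand, every tight edge at a column of $W$ has its row in $W$. An optimal allocation uses only tight edges, so

$$\sum_{j\in W}\pi_jy_j^*\le\sum_{i\in W}\pi_ib_i.$$

This says that $\beta(W)\le0$, a contradiction.

The least label in $U$ is therefore finite and positive. By Step 7 and (b), a component of $B$ attaining it is entered by an arc of $A$ from a vertex of smaller label. That vertex is outside $U$, contrary to (c). Step 5 thus always makes one of the two changes.

Within a phase, labels never decrease. Marking removes starting points of paths, deletion removes reverse arcs, and Step 7 changes no label. Finite labels are at most $N$, so labels change in $O(N^2)$ iterations. Marking a new summit changes its label from zero. Every iteration without a label change therefore deletes an arc of $B$. Since $B$ has at most $N$ arcs and grows only when a label changes, at most $N$ such iterations occur in succession.

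Each phase thus has $O(N^3)$ iterations. There are at most $N$ phases, and each iteration uses $O(N^3)$ pivots, for a total of $O(N^7)$. □
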